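# An Exact Finite-Size Girko Equation for Complex Wishart-Type Matrices with a Random Variance Profile and a Poisson Number of Columns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $H$ be an $N\times K$ complex Gaussian matrix whose variance profile is random, with i.i.d. columns of finite mean. Girko's fixed-point equation describes the spectrum of $HH^\dagger$ as $N,K\to\infty$. We prove that, when $K$ is Poisson, the equation becomes exact at every finite $N$ once each row is given an independent exponential weight. Its solution yields the mean eigenvalue distribution, the ergodic mutual information, and the law of the MMSE output SINR of a user with a Gaussian signature. The last two formulas extend to non-Gaussian columns with independent uniform phases. In the Gaussian Poisson model, for every profile, the mean eigenvalue density at $\lambda>0$ is at most $\sqrt{N\,\mathrm EK}/(\pi\lambda)$, and the mutual information lies between $1-1/e$ and $1$ times its large-system value. Without the Poisson assumption, we give an exact noncrossing-partition formula for the moments when the columns are independent centered complex Gaussians with arbitrary covariances. Finally, for the switching profile of one-shot asynchronous CDMA with uniform delays and bounded powers, we find the $R$-transform of the limiting spectrum in closed form.

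**Index Terms.** Random matrix, variance profile, eigenvalue moments, noncrossing partition, Girko's equation, asynchronous CDMA.

## I. Introduction

In the channel $y=Hx+n$, with unit-power inputs and white Gaussian noise of variance $z$, both mutual information and linear-receiver performance are governed by $zI+HH^\dagger$. The entries of the $N\times K$ matrix $H$ usually have unequal variances. These variances are often random themselves, because they depend on the delay, position and power of each user.

Hwang [1] modeled this situation by taking the columns of the variance profile to be i.i.d. copies of a random vector $v=(v_1,\dots,v_N)$. That paper expresses the asymptotic eigenvalue moments (AEM) as sums over noncrossing partitions. The analytic counterpart of these sums is Girko's equation [2],
$$
s_i\Big(z+K\,\mathrm E\frac{v_i}{1+v\cdot s}\Big)=1,\qquad 1\le i\le N .
$$
Both are large-system approximations. The systems of interest are finite, however, and the first example in [1] has size $2\times3$.

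Our main result is that a small change makes the equation exact. Suppose that the entries are complex Gaussian given the profile, and that $K$ is Poisson with mean $\bar K$. Let $W_1,\dots,W_N$ be independent unit exponentials, and solve
$$
s_i\Big(z+\bar K\,\mathrm E_v\frac{v_i}{1+v\cdot s}\Big)=W_i,\qquad 1\le i\le N. \tag{1}
$$
The following statements hold for every $N$, every $z>0$ and every law of $v$ with finite mean.

- The mean eigenvalue distribution of $HH^\dagger$ is the average over $W$ of the large-system laws defined by (1).
- A further user with Gaussian signature of variances $v_0$ has a minimum mean-square-error (MMSE) output signal-to-interference-plus-noise ratio (SINR) distributed as $v_0\cdot s$.
- The ergodic mutual information is the mean value of the convex program whose optimality condition is (1).

The second and third statements extend to arbitrary fading magnitudes of finite power, provided the phases are independent and uniform. The same exponential weights make the noncrossing-partition formula of [1] exact for Gaussian entries, and here $K$ need not be Poisson.

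We also settle two points left open in [1] about the switching profile of asynchronous CDMA, for bounded powers. Its moments were given there as multiple integrals and approximated by those of a Bernoulli profile, which simulations indicated were smaller. We sum these integrals in closed form and prove the inequality.

Related work is as follows. Deterministic equivalents exist for variance profiles [4] and for general independent columns [5], [6], but they are approximations. Exact finite-size formulas are known for special structures, such as constant [7] and triangular [8] profiles. When each column has constant variance, the SINR law was found by Gao, Smith and Clark [9]. Its Poisson version, due to Ali, Cardinal and Gagnon [10], is the scalar case of (1) and is the closest predecessor of our result. For variances that depend on both indices, approximations to the SINR law are developed in [11].

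Several ingredients of our proofs are known. Writing a resolvent as a determinant times a Gaussian integral is the first step of the supersymmetric method [12]. The commutation of determinant and expectation for Poisson sums of rank-one matrices appears in [13]. Our change of variables is the moment map of Duistermaat–Heckman theory [14], and it plays the role of a Nicolai map [15]. The new observation is that the averaged determinant is precisely the Jacobian of Girko's equation.

On the combinatorial side, exact moments for constant profiles are classical [16]. The use of Eulerian circuits to count Wick pairings goes back to Lass [17] and Bernardi [18], and a related encoding by decorated trees is given in [19].

Section II fixes the definitions. Section III treats a given realization of the profile, and Section IV averages over the profile. Section V gives applications and Section VI concludes. Proofs are in the appendices.

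## II. Preliminaries

Throughout, $z>0$, $R=zI+HH^\dagger$, and logarithms are natural. We let $\xi\sim\mathcal{CN}(0,I_N)$ and $W_i=|\xi_i|^2$, so the $W_i$ are independent unit exponentials. Falling and rising factorials are written $K^{\underline l}$ and $N^{\overline r}$.

**Definition 1 (Column models).** Let $h\in\mathbb C^N$ be random with $\mathrm E\|h\|^2<\infty$.

1. We call $h$ *phase invariant* if multiplying its coordinates by arbitrary constants of modulus one does not change its law.
2. We call $h$ *Gaussian with profile $v$* if $v\in[0,\infty)^N$ is random and $h\sim\mathcal{CN}(0,\operatorname{diag}v)$ given $v$. Such an $h$ is phase invariant.
3. In the *Poisson model*, $H$ consists of $K$ i.i.d. copies of $h$, where $K$ is an independent Poisson variable with mean $\bar K$.

The coordinates of $v$ may be dependent and may vanish.

**Definition 2 (Weighted Girko equation).** Let $\operatorname{Ein}(x)=\int_0^x(1-e^{-u})\,du/u$. For phase-invariant $h$ and $s\in(0,\infty)^N$, put
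$$
\Phi(s)=\bar K\,\mathrm E\operatorname{Ein}\Big(\Big|\sum_i \bar h_i\sqrt{s_i}\Big|^2\Big).
$$
The Girko equation with weights $w\in(0,\infty)^N$ is
$$
s_i\big(z+\partial_i\Phi(s)\big)=w_i,\qquad 1\le i\le N. \tag{2}
$$

We have $\mathrm E\operatorname{Ein}(uW_1)=\log(1+u)$, because both sides vanish at $u=0$ and have the same derivative. For Gaussian columns, therefore, $\Phi(s)=\bar K\,\mathrm E\log(1+v\cdot s)$, and (2) with $w=W$ is (1).

**Lemma 1.** *For phase-invariant $h$, equation (2) has a unique positive solution $s(w,z)$. It attains the minimum in*
$$
\mathcal I(w,z)=\min_{s>0}\Big\{\Phi(s)+\sum_i\Big(zs_i-w_i-w_i\log\frac{zs_i}{w_i}\Big)\Big\}, \tag{3}
$$
*whose objective is strictly convex in $\log s$. If $h$ is Gaussian with profile $v$, each $s_i/w_i$ is the Stieltjes transform of a probability measure on $[0,\infty)$. In that case there is a measure $\nu_w$ with*
$$
\sum_i s_i(w,z)=\int\frac{\nu_w(d\lambda)}{z+\lambda}.
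$$

*Proof:* See Appendix B. ∎

For Gaussian columns, $\nu_w$ is the Girko law of a large system in which row $i$ is replicated in proportion to $w_i$. The usual large-system predictions are $\nu_{\mathbf 1}$ and $\mathcal I(\mathbf 1,z)$.

**Definition 3 (Noncrossing partitions [20]).** Let $NC(m)$ be the set of noncrossing partitions of $\{1,\dots,m\}$. The Kreweras complement $\varpi^c$ of $\varpi\in NC(m)$ is the coarsest partition of $\{\bar1,\dots,\bar m\}$ for which $\varpi\cup\varpi^c$ is noncrossing in the order $1<\bar1<\dots<m<\bar m$. A *coloring* of $\varpi$ is a map $j:\{1,\dots,m\}\to\{1,\dots,K\}$ whose nonempty level sets are the blocks of $\varpi$.

We use the standard bijection between $NC(m)$ and rooted plane trees with $m$ edges. Vertices at even depth are called *columns*, and those at odd depth *rows*. The contour walk visits vertices at times $1,\bar1,\dots,m,\bar m$. The visiting times of a column form a block of $\varpi$, and those of a row form a block of $\varpi^c$.

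**Definition 4 (Pólya sample).** A Pólya sample $X_1,\dots,X_r$ from $\{1,\dots,N\}$ takes a given sequence of values with probability $\prod_i n_i!/N^{\overline r}$, where $n_i$ is the number of occurrences of $i$.

## III. Exact Moments Conditioned on a Realization

Given the profile, the columns are independent Gaussian vectors with diagonal covariances. The next result allows arbitrary covariances, which need not commute.

**Theorem 1.** *Let the columns $h_j\sim\mathcal{CN}(0,\Theta_j)$, $1\le j\le K$, be independent. For a coloring $j$ of $\varpi$ and a block $C=\{\bar t_1<\dots<\bar t_r\}$ of $\varpi^c$, put $\Theta_{C,j}=\Theta_{j(t_1)}\cdots\Theta_{j(t_r)}$. Then, for all $N$, $K$, $k\le K$ and $m\ge1$,*
$$
\mathrm E\big((H^\dagger H)^m\big)_{kk}=\sum_{\varpi\in NC(m)}\ \sum_{\substack{\text{colorings }j\\ j(1)=k}}\mathrm E\prod_{C\in\varpi^c}\xi^\dagger\Theta_{C,j}\,\xi . \tag{4}
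$$
*Restricting the sum to partitions having $\{1\}$ as a block gives $\mathrm E\,h_k^\dagger(H_{\sim k}H_{\sim k}^\dagger)^{m-1}h_k$, where $H_{\sim k}$ is $H$ without column $k$.*

*Proof:* See Appendix A. ∎

Summing over $k$ gives $\mathrm E\operatorname{tr}(HH^\dagger)^m$, so all three moment sequences of [1] are covered. The large-system formula has $\operatorname{tr}\Theta_{C,j}$ in place of $\xi^\dagger\Theta_{C,j}\xi$. Using one common vector $\xi$ in all the factors accounts for every finite-size correction.

## IV. Unconditional Spectrum

Averaging (4) over the profile gives an exact version of [1, Theorem 4].

**Corollary 1.** *Let $K$ be fixed, and let the columns be i.i.d. Gaussian with profile $v=Z/N$, where $Z$ has finite moments of order $m$. Then*
$$
\frac1N\mathrm E\operatorname{tr}(HH^\dagger)^m=\sum_{\varpi\in NC(m)}\frac{K^{\underline{|\varpi|}}\,N^{\overline{m-|\varpi|+1}}}{N^{m+1}}\ \mathrm E_X\prod_{B\in\varpi}\mathrm E_Z\prod_{t\in B}Z(X_{c(t)}), \tag{5}
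$$
*where $X$ is a Pólya sample of size $m-|\varpi|+1$ and $c(t)$ indexes the block of $\varpi^c$ containing $\bar t$.*

*Proof:* For diagonal covariances, $\xi^\dagger\Theta_{C,j}\xi=\sum_iW_i(\Theta_{C,j})_{ii}$. Expand the product and use $\mathrm E\prod_iW_i^{n_i}=\prod_in_i!$. Distinct blocks of $\varpi$ receive distinct columns, whose profiles are independent. ∎

The formula of [1] has $(K/N)^{|\varpi|}$ as the prefactor and independent uniform $X$'s. As a check, for $Z\equiv1$ and $m=3$, (5) returns the known value $\mathrm E\operatorname{tr}(NHH^\dagger)^3=KN(N^2+3KN+K^2+1)$.

### A. A Poisson Number of Columns

Given $H$, let $\phi\sim\mathcal{CN}(0,R^{-1})$. The following is the main theorem.

**Theorem 2.** *In the Poisson model with phase-invariant columns, for every $N$ and $z>0$,*
$$
\big(|\phi_1|^2,\dots,|\phi_N|^2\big)\overset{d}{=}s(W,z). \tag{6}
$$
*Consequently:*

1. $\mathrm E(R^{-1})_{ii}=\mathrm E\,s_i(W,z)$.
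2. *If $h_0\sim\mathcal{CN}(0,\operatorname{diag}v_0)$ is independent of $H$, then the SINR $h_0^\dagger R^{-1}h_0$ has the law of $v_0\cdot s(W,z)$.*
3. $\mathrm E\log\det(I+HH^\dagger/z)=\mathrm E\,\mathcal I(W,z)$.

*Proof:* See Appendix C. ∎

**Theorem 3.** *In the Poisson model with Gaussian columns, for every Borel function $f\ge0$,*
$$
\mathrm E\operatorname{tr}f(HH^\dagger)=\mathrm E\int f\,d\nu_W .
$$

*Proof:* By Lemma 1 and part 1 of Theorem 2, the two mean measures have the same Stieltjes transform on $(0,\infty)$. ∎

The finite-size mean spectrum is thus a mixture of large-system spectra. A linear inequality valid for all Girko laws therefore passes to finite matrices, on arbitrarily small spectral scales.

**Theorem 4.** *Consider the Poisson model with Gaussian columns.*

1. *On $(0,\infty)$, the mean eigenvalue counting measure of $HH^\dagger$ has a density $\rho$, and*
$$
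\rho(\lambda)\le\frac{\sqrt{N\bar K}}{\pi\lambda}\quad\text{for a.e. }\lambda. \tag{7}
$$
*No smaller universal constant can replace $1/\pi$.*

2. *Suppose that, along a sequence of such models, $\bar K/N\to\beta\in(0,\infty)$ and the normalized mean measure converges weakly to the Marčenko–Pastur law with edges $\lambda_\pm=(1\pm\sqrt\beta)^2$. Then*
$$
\frac{\lambda\rho(\lambda)}N\to\frac1{2\pi}\sqrt{(\lambda_+-\lambda)(\lambda-\lambda_-)}\quad\text{in }L^2[\lambda_-,\lambda_+].
$$

*Proof:* See Appendix D. ∎

Inequality (7) is a Wegner estimate that does not involve the profile. For Hermitian orbital and band models, estimates uniform in the bandwidth were obtained in [21] from invariant Gaussian blocks. No block structure is needed here.

**Theorem 5.** *In the Poisson model with Gaussian columns, for every $N$ and $z>0$,*
$$
(1-e^{-1})\,\mathcal I(\mathbf 1,z)\le\mathrm E\log\det(I+HH^\dagger/z)\le\mathcal I(\mathbf 1,z).
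$$
*Both constants are optimal.*

*Proof:* See Appendix E. ∎

*Remark (fixed $K$).* Let $c(K)$ be the mean mutual information with exactly $K\ge1$ i.i.d. phase-invariant columns, and take $\bar K=K$. Then
$$
\big(1-(2\pi K)^{-1/2}\big)\,c(K)\le\mathrm E\,\mathcal I(W,z)\le c(K).
$$
Indeed, $c(0)=0$, and the increments $\mathrm E\log(1+h^\dagger R^{-1}h)$ are nonnegative and nonincreasing. Jensen's inequality gives the upper bound. For the lower bound, let $K'$ be Poisson with mean $K$, and use $c(K')\ge c(K)\min(K'/K,1)$ together with $\mathrm E(1-K'/K)_+=e^{-K}K^K/K!\le(2\pi K)^{-1/2}$.

### B. The Switching Profile

We now take the large-system limit $K/N\to\beta>0$. In the switching model of [1], the limiting column profile is $M1\{x\le T\}$ or $M1\{x>T\}$, $x\in[0,1]$, with equal probability. The switching time $T$ is uniform on $[0,1]$, the power $M$ is positive, and the three choices are independent. Let $\mu_m$ be the AEM, and let $\mu$ be the law with these moments. Put
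$$
q(u)=\exp\Big(-\frac\beta2\,\mathrm E\log(1+Mu)\Big),\qquad J(S)=\int_0^Sq(u)\,q(S-u)\,du .
$$

**Theorem 6.** *Let $M$ be bounded. For $z>0$, the Stieltjes transform $S=\int\mu(d\lambda)/(z+\lambda)$ is the smallest positive solution of*
$$
z=J'(S)/J(S), \tag{8}
$$
*and $\int\log(1+\lambda/z)\,d\mu=zS-1-\log\big(zJ(S)\big)$. The moments are $\mu_m=\sum_{\varpi\in NC(m)}\prod_{B\in\varpi}\kappa_{|B|}$, where*
$$
\sum_{n\ge1}\kappa_n\frac{u^n}n=\log\int_0^1\exp\Big(\frac\beta2\sum_{n\ge1}\mathrm E\{M^n\}\big(t^n+(1-t)^n\big)\frac{u^n}{n}\Big)dt . \tag{9}
$$

*Proof:* See Appendix F. ∎

The Bernoulli approximation of [1] uses the moments $\mu_m^{\rm B}$ obtained from $\kappa_n^{\rm B}=\beta\,\mathrm E\{M^n\}/(n+1)$. By (9), it amounts to exchanging the logarithm and the integral. The first three cumulants agree, and
$$
\kappa_4-\kappa_4^{\rm B}=\beta^2(\mathrm EM^2)^2/360 .
$$

**Theorem 7.** *For bounded $M>0$ and every $\beta>0$, we have $\mu_m=\mu_m^{\rm B}$ for $m\le3$ and $\mu_m>\mu_m^{\rm B}$ for $m\ge4$.*

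*Proof:* See Appendix F. ∎

## V. Applications

### A. Distributed Antennas in a Poisson Field of Users

Let $N$ antennas at arbitrary positions be processed jointly. Suppose that the interferers form a Poisson process with finite intensity measure $\Lambda$. A user at $x$ reaches antenna $i$ through independent Rayleigh fading with mean gain $\ell_i(x)$, where $\ell_i$ is $\Lambda$-integrable.

By Theorem 2, the MMSE output SINR of a user at $x_0$ is distributed as $\ell(x_0)\cdot s$, where
$$
s_i\Big(z+\int\frac{\ell_i(x)}{1+\ell(x)\cdot s}\,\Lambda(dx)\Big)=W_i .
$$
The randomness of the number of users, their positions and all the fading is thereby reduced to $N$ exponential variables.

For co-located antennas we have $\ell_i=\ell$. Summing the equations shows that $\sigma=\sum_is_i$ solves
$$
z\sigma+\int\frac{\ell\sigma}{1+\ell\sigma}\,d\Lambda=W_1+\dots+W_N .
$$
This recovers the outage formula of [10]. Replacing the right side by its mean gives the Tse–Hanly equation [3].

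### B. One-Shot Asynchronous DS-CDMA

In a window of one symbol, each interferer contributes two complementary switching columns, so the user load is $\beta/2$. Kiran and Tse [22] characterized the limiting MMSE SINR by a functional equation, which for uniform delays is (13) below, and derived a lower bound. Theorem 6 reduces that equation to the scalar equation (8). The limiting SINR of a unit-power user is $S$.

Take $M=1$ and $\beta=1$, the load at which the interference just fills the window. Then $J(S)=2\arcsin\frac S{S+2}$, and with $\gamma=1/z$,
$$
\gamma=(S+2)\sqrt{S+1}\,\arcsin\frac S{S+2}.
$$
Hence $S\sim(2\gamma/\pi)^{2/3}$ as $\gamma\to\infty$. The Bernoulli profile gives $\gamma=S^2/\log(1+S)$ instead, so that $S\sim(\tfrac12\gamma\log\gamma)^{1/2}$. The fourth moments of the two models differ by less than $0.2\%$, yet the ratio of their SINRs is unbounded.

At finite size, the two columns of a user share their delay and power. Theorems 2–5 therefore apply to the independent-column model of [1], with Poisson $K$, and not to this paired model. Theorem 1 covers both models when the chips are complex Gaussian.

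## VI. Conclusions

For a complex Gaussian matrix with i.i.d. profile columns and a Poisson number of columns, Girko's equation with exponential row weights is exact at every size. It determines the mean spectrum, the mutual information and the SINR law, and it yields sharp bounds that hold for all profiles. For any fixed number of independent complex Gaussian columns, one auxiliary Gaussian vector makes the noncrossing moment formula exact.

These results do not cover real entries or joint statistics of several eigenvalues. We have not proved an analogue of (7) for a fixed number of columns.

## Appendix A: Proof of Theorem 1

The left side of (4) is the sum of $\mathrm E\prod_{t=1}^m h_{j_t}^\dagger h_{j_{t+1}}$ over sequences with $j_1=j_{m+1}=k$. Let $d_j$ be the number of $t\le m$ with $j_t=j$. We prove the identity separately for each vector $d$. The last assertion of the theorem is then the case $d_k=1$. Products over $j$ run over the colors with $d_j\ge1$.

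*Step 1: Wick expansion.* Take a set $\mathcal E$ of $m$ distinct letters, $d_j$ of them of color $j$, and mark one letter of color $k$. Write $h_e$ and $\Theta_e$ for the column and covariance of the color of $e$.

Reading the colors along an $m$-cycle $c$ of $\mathcal E$, starting at the marked letter, produces each sequence $(d_k-1)!\prod_{j\ne k}d_j!$ times. Wick's formula gives
$$
\mathrm E\prod_eh_e^\dagger h_{c(e)}=\sum_\sigma\operatorname{tr}_{c\sigma}(\Theta),\qquad
\operatorname{tr}_\tau(\Theta):=\prod_{\text{cycles of }\tau}\operatorname{tr}(\Theta_e\Theta_{\tau e}\Theta_{\tau^2e}\cdots),
$$
where $\sigma$ runs over the color-preserving permutations of $\mathcal E$.

*Step 2: Eulerian circuits.* Fix a permutation $\tau$. Let $G_\tau$ be the digraph on the colors with one arc, from the color of $e$ to the color of $\tau e$, for each letter $e$. Vertex $j$ has in-degree and out-degree $d_j$.

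The permutation $c=\tau\sigma^{-1}$ is an $m$-cycle exactly when its conjugate $\sigma^{-1}\tau$ is. The permutations of the form $\sigma^{-1}\tau$ are those that send each arc to an arc starting at its head. So the pairs $(c,\sigma)$ with $c\sigma=\tau$ correspond to the Eulerian circuits of $G_\tau$.

By the BEST theorem [23, Section 5.6], the number of these circuits is $a(\tau)\prod_j(d_j-1)!$, where $a(\tau)$ counts the spanning trees of $G_\tau$ directed away from $k$. Both numbers vanish if $G_\tau$ is disconnected. The contribution of $d$ is therefore
$$
\Big(\prod_{j\ne k}d_j\Big)^{-1}\sum_\tau a(\tau)\operatorname{tr}_\tau(\Theta). \tag{10}
$$

*Step 3: Strings.* Given $\tau$ and such a spanning tree, keep only the links $e\to\tau e$ that belong to the tree. They contain no cycle, so they divide $\mathcal E$ into linearly ordered strings.

Call a division of $\mathcal E$ into strings *admissible* if its links form a spanning tree on the colors, directed away from $k$. An admissible division is completed to a permutation $\tau$ by choosing an arbitrary permutation of its strings. Let $A_1,\dots,A_r$ be the ordered products of covariances along the strings. By Wick's formula for $\xi$, the sum of $\operatorname{tr}_\tau(\Theta)$ over all completions is $\mathrm E\prod_p\xi^\dagger A_p\xi$.

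*Step 4: Plane trees.* In an admissible division, each color $j\neq k$ occurs exactly once in a noninitial position, and $k$ never does. Make each string a child of its initial color, and make its remaining colors its children, in order. This gives a tree rooted at $k$, whose columns are the colors, whose rows are the strings, and whose edges are the letters. The construction is reversible.

Each admissible division gives $d_k!\prod_{j\ne k}(d_j-1)!$ lettered plane trees, obtained by ordering the children of the columns. Each colored plane tree has $\prod_jd_j!$ letterings. The sum over admissible divisions is thus $\prod_{j\ne k}d_j$ times the sum over colored plane trees, which cancels the prefactor in (10).

Finally, a row visited at times $\bar t_1<\dots<\bar t_r$ is entered first from its parent and then from its children in order. Its matrix is $\Theta_{j(t_1)}\cdots\Theta_{j(t_r)}$, and (4) follows. ∎

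## Appendix B: Proof of Lemma 1

For $\phi\in\mathbb C^N$ define
$$
L(\phi)=\mathrm E\,e^{-|h^\dagger\phi|^2},\qquad A(\phi)=\mathrm E\,hh^\dagger e^{-|h^\dagger\phi|^2},\qquad
\Psi(\phi)=z\|\phi\|^2+\bar K\,\mathrm E\operatorname{Ein}(|h^\dagger\phi|^2).
$$
The function $\omega\mapsto\operatorname{Ein}(|\omega|^2)$ on $\mathbb C$ has bounded first and second derivatives, so $\Psi$ is $C^2$. By phase invariance, $\Psi(\phi)=F(t)$, where $t_i=\log|\phi_i|^2$ and $F(t)=z\sum_ie^{t_i}+\Phi(e^t)$.

We have $\partial_iF=\phi_i\partial_{\phi_i}\Psi$ and $\partial_i\partial_kF=\bar\phi_i\phi_k\,\partial_{\bar\phi_i}\partial_{\phi_k}\Psi$. Also $x\operatorname{Ein}'(x)=1-e^{-x}$, whose derivative is $e^{-x}$. Hence
$$
\sum_i\partial_iF=z\|\phi\|^2+\bar K(1-L),\qquad
\nabla^2F=\operatorname{diag}(\bar\phi)\,(zI+\bar KA)\operatorname{diag}(\phi). \tag{11}
$$

In particular, $\nabla^2F$ is positive definite. The same computation shows that $\Phi(e^t)$ is convex. Its $t_i$-derivative tends to $0$ as $t_i\to-\infty$, and so it is nonnegative. Thus $\partial_iF\ge ze^{t_i}>0$.

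For $w>0$, the function $F(t)-w\cdot t$ is coercive, because $\Phi\ge0$. It follows that $\nabla F$ is a $C^1$ diffeomorphism of $\mathbb R^N$ onto $(0,\infty)^N$. Equation (2) reads $\nabla F(t)=w$, and the objective in (3) differs from $F(t)-w\cdot t$ by a term independent of $t$. This proves the first part, and also shows that $zs_i\le w_i$.

For Gaussian columns, put $g_i=s_i/w_i$. Equation (2) becomes
$$
g_i=\frac1{z\,(1+\bar K\,\mathrm E\,v_i\tilde g_v)},\qquad \tilde g_v=\frac1{z\,(1+\sum_kv_kw_kg_k)}.
$$
If $f$ is the Stieltjes transform of a finite measure on $[0,\infty)$, then $1/(z(1+f))$ is that of a probability measure on $[0,\infty)$. This standard fact is used in the same way in [4].

Iterate the equations starting from $g_i=1/z$. Each iterate is the transform of a probability measure. For $z>0$ the iterates decrease and stay above $1/(z+\bar K\,\mathrm Ev_i)$. This lower bound gives tightness, so the measures converge weakly to probability measures. The limiting transforms solve the equation, and by uniqueness they equal $s_i/w_i$. ∎

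## Appendix C: Proof of Theorem 2

The unconditional density of $\phi$ is
$$
p(\phi)=\pi^{-N}\,\mathrm E\big\{\det R\ e^{-\phi^\dagger R\phi}\big\}.
$$
Expand $\det R=\sum_Iz^{N-|I|}\det(HH^\dagger)_{I,I}$ over subsets $I$ of the rows. If $|I|=l$, the Cauchy–Binet formula gives
$$
\det(HH^\dagger)_{I,I}=\sum_{j_1<\dots<j_l}\big|\det[h_{j_1},\dots,h_{j_l}]_I\big|^2 .
$$
Multiply by $\prod_je^{-|h_j^\dagger\phi|^2}$ and take the expectation with $K$ fixed. Each of the $K-l$ unused columns contributes $L$. On expanding the two determinants, the $l$ used columns contribute $l!\det A_{I,I}$. The total is $K^{\underline l}L^{K-l}\det A_{I,I}$.

For Poisson $K$ we have $\mathrm E\{K^{\underline l}L^{K-l}\}=\bar K^le^{-\bar K(1-L)}$. Summing over $I$ gives
$$
p(\phi)=\pi^{-N}e^{-z\|\phi\|^2-\bar K(1-L)}\det(zI+\bar KA). \tag{12}
$$

Integrating out the phases turns $\pi^{-N}d\phi$ into $\prod_ie^{t_i}dt_i$. By (11) and (12), the vector $t=(\log|\phi_i|^2)_i$ has density
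$$
\exp\Big(-\sum_i\partial_iF(t)\Big)\det\nabla^2F(t).
$$
The second factor is the Jacobian of the diffeomorphism $\nabla F$. Hence $\nabla F(t)$ has density $e^{-\sum_iw_i}$ on $(0,\infty)^N$, which is (6).

Part 1 follows from $\mathrm E\{|\phi_i|^2\mid H\}=(R^{-1})_{ii}$.

For part 2, condition on $H$. Both $h_0^\dagger R^{-1}h_0$ and $\phi^\dagger\operatorname{diag}(v_0)\phi$ are then sums of independent exponentials whose means are the eigenvalues of $\operatorname{diag}(v_0)R^{-1}$. So they have the same law.

For part 3, (3) shows that $0\le\mathcal I(w,z)\le\Phi(w/z)$, which tends to $0$ as $z\to\infty$. Differentiating at the minimizer gives $\partial_z\mathcal I=\sum_i(s_i-w_i/z)$. Therefore
$$
\mathcal I(w,z)=\int_z^\infty\sum_i\Big(\frac{w_i}y-s_i(w,y)\Big)dy .
$$
Likewise,
$$
\log\det(I+HH^\dagger/z)=\int_z^\infty\Big(\frac Ny-\operatorname{tr}(yI+HH^\dagger)^{-1}\Big)dy .
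$$
Both integrands are nonnegative, and by part 1 they have the same mean when $w=W$. Tonelli's theorem completes the proof. ∎

## Appendix D: Proof of Theorem 4

*Part 1.* We first bound a single Girko law, by an argument akin to the $L^2$ bound in [24]. Let $\operatorname{Re}\zeta>0$ and $z=\zeta^2$. With $g_i$ as in Appendix B, put $x_i=\zeta g_i(z)$. This is an average of the numbers $1/(\zeta+\lambda/\zeta)$, so $\operatorname{Re}x_i>0$. By analytic continuation of (2),
$$
\frac1{x_i}=\zeta+\bar K\,\mathrm E\,v_iy_v,\qquad\text{where}\quad\frac1{y_v}=\zeta+\sum_iv_iw_ix_i .
$$
Thus $\operatorname{Re}y_v>0$, and taking real parts gives
$$
\bar K\,\mathrm E\,v_i\operatorname{Re}y_v\le\frac{\operatorname{Re}x_i}{|x_i|^2},\qquad
\sum_iv_iw_i\operatorname{Re}x_i\le\frac{\operatorname{Re}y_v}{|y_v|^2}.
$$
Now let
$$
a_w(z)=\int\frac{\lambda\,\nu_w(d\lambda)}{z+\lambda}=\sum_iw_i(1-\zeta x_i)=\bar K\,\mathrm E\sum_iw_iv_ix_iy_v .
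$$
The Cauchy–Schwarz inequality and the two preceding bounds yield
$$
|a_w|^2\le\Big(\bar K\,\mathrm E\sum_iw_iv_i|x_i|^2\frac{\operatorname{Re}y_v}{\operatorname{Re}x_i}\Big)\Big(\bar K\,\mathrm E\sum_iw_iv_i|y_v|^2\frac{\operatorname{Re}x_i}{\operatorname{Re}y_v}\Big)\le\bar K\sum_iw_i .
$$

Let $\bar\nu$ be the mean counting measure. By Theorem 3, the finite measure $\lambda\bar\nu(d\lambda)$ has Stieltjes transform $\bar a=\mathrm E\,a_W$. Hence $|\bar a|\le\sqrt{N\bar K}$ on $\mathbb C\setminus(-\infty,0]$, and Stieltjes inversion gives (7).

For the constant profile $v_i=1/N$, the limit of $\bar\nu/N$ is the Marčenko–Pastur law. Its density multiplied by $\lambda$ equals $\sqrt\beta/\pi$ at $\lambda=1+\beta$. So the constant is optimal.

*Part 2.* The functions $a_N=\bar a/N$ are uniformly bounded on the upper half-plane. They converge there to the Marčenko–Pastur function $a$, which solves $(1-a)(\beta-a)=za$. Poisson kernels span a dense subspace of $L^1(\mathbb R)$, so the boundary values converge weak-$*$.

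On $\Delta=[-\lambda_+,-\lambda_-]$, the two roots of the quadratic are conjugate and have product $\beta$. Thus $|a|^2=\beta$ on $\Delta$, and
$$
\int_\Delta|a_N-a|^2\le|\Delta|\Big(\frac{\bar K}N+\beta\Big)-2\operatorname{Re}\int_\Delta a_N\,a^*\longrightarrow0 ,
$$
where $a^*$ is the complex conjugate of $a$. Taking imaginary parts proves the claim. ∎

## Appendix E: Proof of Theorem 5

Fix $z$ and omit it from the notation. For Gaussian columns, at $t=\log s(w)$ we have $\nabla^2F=D-Q$, where
$$
D=\operatorname{diag}w,\qquad Q_{ik}=\bar K\,\mathrm E\frac{v_is_i\,v_ks_k}{(1+v\cdot s)^2}.
$$
The matrix $Q$ is positive semidefinite with nonnegative entries, and $Q\prec D$. From (3),
$$
\partial_{w_i}\mathcal I=\log\frac{w_i}{zs_i}\ge0,\qquad
\nabla^2\mathcal I=D^{-1}-(D-Q)^{-1}=-\sum_{n\ge1}D^{-1}(QD^{-1})^n .
$$
So $\mathcal I$ is nondecreasing and concave, and all its second partial derivatives are nonpositive. Theorem 2 and Jensen's inequality give the upper bound.

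For the lower bound, fix $\varepsilon\in(0,1)$ and put $U_i=\min(W_i,1)$ and $Y_i=\varepsilon+(1-\varepsilon)U_i$. Let $b^{(i)}$ have its first $i$ coordinates equal to $1$ and the others equal to $\varepsilon$.

Pass from $\varepsilon\mathbf 1$ to $Y$ one coordinate at a time. The $i$th increment of $\mathcal I$ can only decrease if the earlier coordinates are raised to $1$. By concavity in coordinate $i$, it is therefore at least $U_i[\mathcal I(b^{(i)})-\mathcal I(b^{(i-1)})]$. Since $\mathrm EU_i=1-e^{-1}$ and $\mathcal I\ge0$, summation gives
$$
\mathrm E\,\mathcal I(Y)\ge(1-e^{-1})\,\mathcal I(\mathbf 1).
$$
Let $\varepsilon\to0$, using bounded convergence, and note that $\mathcal I(W)\ge\mathcal I(U)$.

For optimality, take $N=\bar K=v=1$. As $z\to0$, the mutual information is asymptotic to $\Pr(K\ge1)\log(1/z)$, while $\mathcal I(1,z)\sim\log(1/z)$. As $z\to\infty$, both are asymptotic to $1/z$. ∎

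## Appendix F: Proofs of Theorems 6 and 7

By [1, Theorem 5], or by passing to the limit in (5),
$$
\mu_m=\sum_{\varpi\in NC(m)}(\beta/2)^{|\varpi|}\,\Omega(\varpi)\prod_{B\in\varpi}\mathrm EM^{|B|}.
$$
To define $\Omega(\varpi)$, give the rows of the tree independent uniform positions in $[0,1]$. Then $\Omega(\varpi)$ is the mean of the product, over all columns, of
$$
\int_0^1\big[1\{\text{all neighbors}\le t\}+1\{\text{all neighbors}>t\}\big]\,dt .
$$
The moments grow at most exponentially, so $\mu$ has compact support.

### A. Proof of Theorem 6

Move the root of each tree one step along the contour, so that it is a row. Let $\mu_m(x)$ be the resulting sum with the root at position $x$, and set $\mu_0(x)=1$. For large $z$, the series $g(x)=\sum_{m\ge0}(-1)^m\mu_m(x)z^{-m-1}$ converges uniformly and is positive.

Put $U(x)=\int_0^xg$, so that $S=U(1)$, and put $\psi=-\log q$. Decomposing a tree at its root gives Girko's equation
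$$
\frac1{g(x)}=z+\int_x^1\psi'(U(t))\,dt+\int_0^x\psi'(S-U(t))\,dt . \tag{13}
$$
Take $u=U(x)$ as the independent variable and let $p(u)=1/g(x)=dx/du$. The equation becomes linear:
$$
p(u)=z+\int_u^S\psi'(r)p(r)\,dr+\int_0^u\psi'(S-r)p(r)\,dr .
$$
Differentiation gives $p'(u)=[\psi'(S-u)-\psi'(u)]\,p(u)$. Since $\int_0^Sp=1$, we obtain $p(u)=q(u)q(S-u)/J(S)$. Setting $u=0$ now yields
$$
zJ(S)=q(S)+\int_0^Sq'(r)q(S-r)\,dr=J'(S).
$$

Both sides are analytic in $z>0$, so (8) holds for all $z>0$. The function $S(z)$ decreases strictly to $0$. Every positive number below $S(z)$ therefore solves (8) for a larger value of $z$, and so $S(z)$ is the smallest positive solution.

By (8), the function $zS-1-\log(zJ(S))$ has derivative $S-1/z$. It vanishes at infinity, so it equals $\int\log(1+\lambda/z)\,d\mu$.

The free cumulants [20] satisfy $z=1/S-\sum_{n\ge1}\kappa_n(-S)^{n-1}$. Comparing with (8) and integrating gives
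$$
\sum_{n\ge1}\kappa_n\frac{(-S)^n}n=\log\frac{J(S)}S=\log\int_0^1q(tS)\,q\big((1-t)S\big)\,dt .
$$
This is (9) with $u=-S$. ∎

### B. Proof of Theorem 7

The moment $\mu_m^{\rm B}$ is obtained by replacing $\Omega(\varpi)$ with $\prod_B2/(|B|+1)$. We show that $\Omega(\varpi)$ is at least this product for every $\varpi$.

Let $\mathcal U$ be the class of positive functions on $[0,1]$ that are symmetric about $\frac12$ and nondecreasing on $[0,\frac12]$. Root the tree at a row and integrate from the leaves upward. We check that every intermediate function lies in $\mathcal U$.

At a row, the functions coming from its children are multiplied, the empty product being $1$. The product lies in $\mathcal U$. By Chebyshev's inequality for similarly ordered functions, its integral is at least the product of the integrals.

At a column with $d=|B|-1$ children, normalize the incoming functions $f_k\in\mathcal U$ to have integral one, and put $P_k(t)=\int_0^tf_k$. The outgoing function is
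$$
f(x)=\int_x^1\prod_kP_k(t)\,dt+\int_{1-x}^1\prod_kP_k(t)\,dt .
$$
It is symmetric, and $f'(x)=\prod_kP_k(1-x)-\prod_kP_k(x)\ge0$ for $x\le\frac12$. So $f\in\mathcal U$. Moreover,
$$
\int_0^1f=2\int_{1/2}^1\Big[t\prod_kP_k(t)+(1-t)\prod_k\big(1-P_k(t)\big)\Big]dt .
$$
On $[\frac12,1]$, each $P_k$ is concave and agrees with $t$ at the endpoints, so $P_k(t)\ge t$. For $t\ge\frac12$, the bracket is nondecreasing in each $P_k$ on $[\frac12,1]^d$. Replacing every $P_k(t)$ by $t$ gives $\int f\ge2/(d+2)=2/(|B|+1)$.

Induction over the tree proves $\mu_m\ge\mu_m^{\rm B}$. Equality for $m\le3$ follows from (9).

For $m\ge4$, consider the tree whose root is joined to two columns of degree two and to $m-4$ columns of degree one. The latter send the constant function $1$, and the former send the same nonconstant function $f$. Since $\int f^2>(\int f)^2$, the inequality is strict. ∎
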